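# A Sharp Threshold for Splitting Random Sums of Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai and Xia introduced convex cover polynomials and split polynomials, for which an SOS (sum of squares) problem breaks into independent smaller ones. They observed that random sparse sums of squares often have this structure. We determine how many squares it survives. Let $p$ be a sum of $k$ squares of forms of degree $d$ in $n$ variables, each with $t$ random terms. For every even $d\ge4$ there is a sharp threshold at $k^*\sim\frac{\sqrt{(d/2)!}}{t\,d!}\,n^{3d/4}$. Below it, $p$ is a convex cover polynomial with $(1-o(1))k$ pieces, all of polylogarithmic size. Above it, $p$ is not split, even into two pieces. The sharp threshold for splitting is also found for every odd $d\ge27$. If moreover $d\equiv3\pmod 4$, there is a polynomially wide range of $k$ in which $p$ is split but is not a convex cover polynomial.

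## 1 Introduction

Whether a polynomial is SOS can be decided by semidefinite programming (SDP) [10], and much work has gone into making the SDP small. For the removal of unnecessary monomials, see for instance [8, 12, 13]. For block structure coming from signs, coordinate projections and term sparsity, see [9, 11, 14, 15].

Dai and Xia [4] gave two conditions on the support under which the problem falls apart into subproblems, called here *pieces*. They expected sparse polynomials in many variables to be split quite often. Their evidence was a family $SQR(k,n,d,t)$ of random sums of $k$ squares of $t$-nomials. Similar random tests appear in [14]. We have found no theorem on how any of these reductions behaves on such inputs.

In this paper we ask how large $k$ can be before this family stops splitting. Fix $d\ge 4$ and $t\ge2$, and choose the monomials uniformly. Put $h=\lfloor d/2\rfloor$, let $M$ and $H$ be the numbers of monomials of degrees $d$ and $h$, and set
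$$k^*=\frac{M}{t\sqrt H}\sim\frac{\sqrt{h!}}{t\,d!}\,n^{d-h/2}.$$
The following hold with probability tending to one as $k,n\to\infty$.

- If $k\le(1-\varepsilon)k^*$, and $d$ is even or $d\ge27$, the polynomial splits into $(1-o(1))k$ pieces (Theorems 1 and 2).
- If $k\ge(1+\varepsilon)k^*$, it is not split (Theorem 3).
- For even $d$, convex cover polynomials have the same threshold. For $d\equiv3\pmod4$, they have already disappeared at $n^{-1/30}k^*$ (Theorem 4).

The collapse comes early: at $k=k^*$ only a fraction $\Theta(n^{-h/2})$ of the monomials is in use. Its cause, for even $d$, is the rare monomials that are perfect squares. Two of them are tied together when their geometric mean also occurs. These ties form an Erdős–Rényi graph, which becomes critical at $k^*$, and its giant component then absorbs every other monomial.

The closest probabilistic results concern other objects. Kaibel [7] found thresholds for a fixed number of vertices of a random 0/1-polytope to span a face. Random sets of monomials are studied in [5]. Our relations $\alpha+\beta=\gamma+\delta$ resemble the 4-cycles of square percolation [1]. From [1, 2] we borrow the idea of an exploration with boundedly many exceptional steps, and we also use the standard method of sprinkling.

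Section 2 fixes the model and collects some deterministic facts. Section 3 treats convex cover polynomials, Section 4 treats split polynomials, and Section 5 separates the two types. Section 6 gives the consequence for the size of the SDP and lists the cases left open.

## 2 Preliminary

The numbers $d\ge4$, $t\ge2$ and $0<\varepsilon<1$ are fixed, and implied constants may depend on them. "Whp" means with probability tending to one as $n\to\infty$. Let $\Delta_j$ be the set of exponent vectors of degree $j$ in $n$ variables. We write $\operatorname{supp}\alpha$ for the set of nonzero coordinates of $\alpha$, and $e_x$ for a unit vector. We often use that a bounded set of coordinates supports only $O(1)$ elements of $\Delta_d$. The inequalities of Chernoff, Harris and Efron–Stein can be found in [3].

### 2.1 The random polynomial

A *block* is an element of $\Omega=\Delta_d^t$, and its $t$ components are its *entries*. Choose $k$ independent uniform blocks $(\alpha_{i1},\dots,\alpha_{it})$, where $k=k(n)\to\infty$, and put
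$$g_i=\sum_{j=1}^tc_{ij}x^{\alpha_{ij}},\qquad p=\sum_{i=1}^kg_i^2 .$$
We assume that no term cancels, so that the support $S(p)$ consists of all $\alpha_{ij}+\alpha_{ij'}$. This holds for positive coefficients, and almost surely for independent continuous ones. If $B$ is the set of all entries, the Newton polytope is $N(p)=2\operatorname{conv}B$. Setting $x_n=1$ gives the inhomogeneous version of the model.

A *sample with parameter $\rho$* contains each block independently with probability $\pi=\rho/(tM^{t-1})$. Its mean size is $\rho M/t$. The probabilities of the blocks with a given entry add up to at most $\rho$. For two given distinct entries they add up to $O(\rho/M)$.

If $k=o(M)$, the $k$ blocks are whp distinct, and they are then a uniform $k$-subset of $\Omega$. So they can be coupled to lie whp inside a sample of mean size $(1+\varepsilon)k$. They can also be coupled to contain whp several independent samples of total mean size at most $ck$, for any fixed $c<1$.

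### 2.2 Convex cover and split polynomials

We recall the notions of [4]. Let $Q$ be the largest subset of $\Delta_d$ in which every $\alpha$ either satisfies $2\alpha\in S(p)$ or is the midpoint of two distinct points of the subset. This is the basis left by the pruning procedure `EXACTG` of [4], and it is a rescaled maximal mediated set [13]. We have $B\subseteq Q\subseteq\operatorname{conv}B$. By maximality, $Q$ contains every lattice point that is a midpoint of two of its points.

Let $V$ be the set of points of $Q$ that are not midpoints of two distinct points of $Q$. On $Q+Q$, draw an arrow from $\beta+\gamma$ to $2\beta$ whenever $\beta,\gamma\in Q$ are distinct. Let $\psi(\alpha)$ be the set of $v\in V$ such that $2v$ is reachable from $\alpha$ by zero or more arrows. This is the map computed by Algorithm 1 of [4]. An extreme point of the set reachable from $\alpha$ has no outgoing arrow, so
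$$\alpha/2\in\operatorname{conv}\psi(\alpha).\tag{1}$$
In particular $\psi(\alpha)\ne\emptyset$. For $T\subseteq V$, put $\sigma(T)=\{\gamma\in Q:\psi(2\gamma)\subseteq T\}$.

**Definition 1** ([4]). The polynomial $p$ is a *convex cover polynomial* if $S(p)$ is covered by $r\ge2$ pairwise disjoint nonempty faces of $N(p)$. It is *split* if there are $r\ge2$ pairwise disjoint nonempty sets $T_i\subseteq V$ such that

1. $\psi(\alpha+\beta)\subseteq T_i$ for all $\alpha,\beta\in\sigma(T_i)$, and
2. each $\alpha\in S(p)$ satisfies $\psi(\alpha)\subseteq T_i$ for exactly one $i$.

The terms of $p$ with $\psi(\alpha)\subseteq T_i$ form the $i$-th *piece*.

The requirement $r\ge2$ excludes the trivial decomposition. By [4], every convex cover polynomial is split, and a split polynomial is SOS exactly when all its pieces are.

Call $C\subseteq Q$ *closed* if $\alpha,\beta\in C$, $\gamma,\delta\in Q$ and $\alpha+\beta=\gamma+\delta$ imply $\gamma,\delta\in C$.

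**Lemma 1.** *If $p$ is split, the sets $\sigma(T_i)$ are nonempty, pairwise disjoint and closed. The entries of any one block lie in a single $\sigma(T_i)$.*

*Proof.* They are nonempty because $T_i\subseteq\sigma(T_i)$, and disjoint by (1). For $\gamma,\delta\in Q$ we have $\psi(2\gamma)\cup\psi(2\delta)\subseteq\psi(\gamma+\delta)$. So condition 1 gives closedness, and condition 2 gives the last claim. ∎

Call a set $K$ of blocks *exposed* if some linear form vanishes on its entries and is positive on the entries of all other blocks. Let $\operatorname{conv}K$ be the convex hull of its entries. Call $K$ *isolated* if, for all lattice points $\alpha,\beta\in\operatorname{conv}K$, no entry of another block is supported in $\operatorname{supp}(\alpha+\beta)$. Both properties survive the deletion of blocks.

**Lemma 2.** *Partition the blocks into $r\ge2$ classes. Suppose that all classes but one are exposed and that the last is exposed or isolated. Then $p$ is split, and its pieces are the sums of the $g_i^2$ over the classes. If all classes are exposed, $p$ is a convex cover polynomial.*

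*Proof.* Let $P_1,\dots,P_r$ be the convex hulls of the classes. An exposed class gives a face of $\operatorname{conv}B$ that misses all the other $P_j$. So the $P_i$ are pairwise disjoint, and the last claim follows.

Each $Q\cap P_i$ is closed. This is clear for a face. For an isolated class, let $\gamma+\delta=\alpha+\beta$ with $\alpha,\beta\in Q\cap P_i$ and $\gamma,\delta\in Q$. Then $\gamma$ is a convex combination of entries supported in $\operatorname{supp}(\alpha+\beta)$, so $\gamma\in P_i$. The same holds for $\delta$.

Put $T_i=V\cap P_i$. Closedness gives $\psi(\alpha+\beta)\subseteq T_i$ for $\alpha,\beta\in Q\cap P_i$. With (1), it follows that $T_i\neq\emptyset$ and $\sigma(T_i)=Q\cap P_i$. Both conditions of Definition 1 follow. ∎

### 2.3 Circuits

A *circuit* is a minimal linearly dependent family in $\Delta_d$. A circuit of size 2 is a repeated point, and one of size 3 consists of three distinct collinear points.

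A *hub* is a point of $\Delta_d$ with at most one odd coordinate. It is uniquely of the form $z+2a$, with $a\in\Delta_h$ and $z\in\Delta_{d-2h}$. Hubs make up a fraction $O(n^{-h})$ of $\Delta_d$. The circuits $(z+2a,\ z+a+b,\ z+2b)$, with $a\ne b$ in $\Delta_h$, are called *principal*.

**Lemma 3.**

1. *For fixed $s$, $s$ independent uniform points of $\Delta_d$ form a circuit with probability $O(M^{-\lceil s/2\rceil})$.*
2. *A given point lies in $O(M)$ circuits of size 4. Two given distinct points lie in $O(1)$ circuits of size 3.*
3. *A given point $\gamma$ lies in $O(n^{h-1})$ circuits of size 3, not counting the principal circuits that have $\gamma$ as an end and whose midpoint is not a hub.*

*Proof.* Write the dependence as an equality of two positive combinations. Both sides have the same support, so either side determines the circuit up to $O(1)$ choices. The smaller side has at most $\lfloor s/2\rfloor$ members, which proves 1.

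For $s=4$, one of the two sides contains at most one member other than the given point. For $s=3$, the third point is supported in the union of the supports of the two given ones. This proves 2.

In 3, there are $O(1)$ circuits with $\gamma$ in the middle. If $\gamma$ is an end, the other end is $\gamma+j(b-a)$. Here $j\ge2$, the vector $b-a$ is primitive, $a,b\ge0$ have disjoint supports and equal degree, and $ja\le\gamma$. Degrees below $h$ contribute $O(n^{h-1})$ circuits. Degree $h$ forces $j=2$, since $3h>d$, and the circuit is then principal. Finally, $z+a+b$ is not a hub if $b$ has $h$ nonzero coordinates outside $\operatorname{supp}(z+a)$. This covers all but $O(n^{h-1})$ choices of $b$. ∎

## 3 Convex cover polynomial

In this section $k\le(1-\varepsilon)k^*$. We group the blocks into small components in Section 3.1, and show in Section 3.2 that nearly all components are exposed.

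We work with a sample $\mathcal B$ with parameter $\rho=(1+\varepsilon)tk/M$, which whp contains the blocks of $p$. Then
$$\rho^2H\le\lambda:=(1-\varepsilon^2)^2<1,\qquad\rho=O(n^{-h/2})=O(1/n).$$
The expected number of $j$-tuples of distinct blocks of $\mathcal B$ with a given property is $O(k^j)$ times the probability that $j$ independent uniform blocks have it. Also, for any function $f\geq 0$, independence gives
$$\mathbb E\sum_{\omega\in\mathcal B}f(\omega,\mathcal B\setminus\{\omega\})=\frac{\pi}{1-\pi}\,\mathbb E\sum_{\omega\notin\mathcal B}f(\omega,\mathcal B).\tag{2}$$

### 3.1 Components

**Definition 2.** A *link* is a set of distinct blocks of one of the following kinds.

- (L1) Two blocks with a common entry.
- (L2) Three blocks that contribute one entry each to a circuit of size 3.
- (L3) Three blocks such that entries $\alpha,\beta$ of the first, $\gamma$ of the second and $\delta$ of the third form a circuit, with $\gamma$ and $\delta$ supported in $\operatorname{supp}(\alpha+\beta)$.

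The *components* of $\mathcal B$ are the connected components of the hypergraph of links contained in $\mathcal B$.

**Lemma 4.** *There is $L=\Theta(\log n)$ such that whp every component has at most $L$ blocks.*

*Proof.* Condition on $\omega_0\in\mathcal B$ and start with $X=\{\omega_0\}$. Repeatedly choose an untested link $e$ that meets $X$ and is not contained in it. Test whether $e\subseteq\mathcal B$, and if so add $e$ to $X$. Stop when $|X|>L$ or no such link remains.

The failed tests impose a decreasing condition on the blocks outside $X$. By Harris's inequality, the next test therefore succeeds with conditional probability at most its *weight* $\pi^{|e\setminus X|}$.

Call a test *regular* if $e$ comes from a principal circuit, $e\cap X$ is a single block that contributes an end, and the two new blocks have exactly one hub entry between them. Each hub entry in $X$ accounts for regular tests of total weight at most $H\rho^2\le\lambda$. The other tests have total weight $O(L^2/n)$, as follows from Lemma 3.

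- Tests of kind (L1), and those of kind (L2) with one new block, require a new entry among $O(L^2)$ points. They weigh $O(L^2\rho)$.
- Tests of kind (L3) whose first block is in $X$ require new entries among $O(L)$ points. They weigh $O(L\rho)$.
- Tests of kind (L3) whose first block is new involve one of $O(LM)$ circuits, each contributing weight $O(\rho/M)$.
- Irregular tests of kind (L2) with two new blocks either use one of the circuits counted in Lemma 3(3), or have an extra hub entry outside the circuit. They weigh $O(Ln^{h-1}\rho^2+Ln^{-h})$.

For either class of tests, let $Y$ be the number of successes so far and $W$ the total weight so far. Then $\exp(sY-(e^s-1)W)$ is a supermartingale for $s>0$. Taking $e^s=\sqrt n$ shows that $2d$ or more irregular successes have probability $O(n^{-d})$.

Suppose there are fewer, and let $Y,W$ refer to the regular tests. Then $X$ has at most $Y+O(1)$ hub entries. Hence $W\le\lambda Y+O(1)$, and also $|X|\le2Y+O(1)$. Take $e^s=1/\lambda$ and put $\kappa=\log(1/\lambda)-1+\lambda>0$. Markov's inequality gives
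$$\Pr(|X|>L)=O(n^{-d}+e^{-\kappa L/2}).$$
Choose $L=(2d/\kappa)\log n$. Summing over $\omega_0$, the failure probability is $O(kn^{-d})=o(1)$. ∎

### 3.2 Convex cover polynomial

A set $K$ of blocks *captures* a point of $\Delta_d$ if that point uses only coordinates used by entries of $K$. It captures a block outside $K$ if it captures one of its entries.

A component $K$ is *bad* if it captures at least $\max(1,4-|K|)$ blocks of $\mathcal B$. Let $Z=Z(\mathcal B)$ be the union of the bad components and of the components of the blocks they capture. Put $J=k\rho^3$.

**Lemma 5.** *Whp $|Z|\le JL^{d+2}$, and all but $o(k)$ blocks of $\mathcal B$ are one-block components outside $Z$.*

*Proof.* We count pairs $(K,\omega)$ in which $K$ is bad, $|K|\le L$ and $K$ captures $\omega$. For $|K|=1$, the pair extends to a block together with three captured blocks. For $|K|=2$, it extends to an (L1) link together with two captured blocks. Both configurations have expected number $O(k\rho^3)$.

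A component with $|K|\ge3$ contains a link of three blocks or two overlapping (L1) links. By Lemma 3, the expected number of such components is $O(k^3/M^2)=O(k\rho^2)$. If $|K|\le L$, it captures $O(L^d)$ points. Since $K$ is also a component of $\mathcal B\setminus\{\omega\}$, formula (2) bounds the expected number of pairs by $O(k\rho^3L^d)$.

Each pair adds at most $2L$ blocks to $Z$, so Markov's inequality gives the first claim. For the second, $JL^{d+2}=o(k)$, and the expected number of links in $\mathcal B$ is $O(k\rho)$. ∎

**Lemma 6.** *Whp every component that is not bad is exposed in $\mathcal B$.*

*Proof.* Whp none of the following occurs. The expected numbers, which come from Lemma 3(1) or a direct count, are in brackets.

- (a) A circuit within one block [$O(\rho)$].
- (b) A circuit of size at least 3 within two blocks [$O(\rho^2)$], or of size at least 5 within three blocks [$O(\rho^3)$].
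- (c) A circuit of size at least 3 within three blocks, two of which share an entry [$O(\rho^3)$]. Such a circuit omits one copy of the shared entry, so the sharing costs a further factor $1/M$.
- (d) A block or an (L1) link that captures two entries of one other block [$O(\rho^2)$].

Let $K$ be a component that is not bad, and let $E$ be the family of entries of other blocks that it captures. We claim that no nontrivial nonnegative combination of $E$ lies in the span $U$ of the entries of $K$.

If $|K|\ge3$, then $E$ is empty. Otherwise, by (d), $E$ has at most $3-|K|$ members, and they come from different blocks. None of them equals an entry of $K$, because $K$ is a component. By (b) and (c), none lies in $U$.

The only remaining case is $|K|=1$ and $\mu\gamma+\nu\delta\in U$, where $E=\{\gamma,\delta\}$ and $\mu,\nu>0$. By (a), the entries of $K$ together with $\gamma$ are independent. So $\gamma$, $\delta$ and the entries needed to express $\mu\gamma+\nu\delta$ form a circuit. By (b), its size is 3 or 4. It gives a link of kind (L2) or (L3) that leaves $K$, a contradiction.

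By Gordan's theorem of the alternative, applied in $\mathbb R^n/U$, some linear form vanishes on $U$ and is positive on $E$. Adding a large multiple of the sum of the coordinates not used by $K$ exposes $K$. ∎

It remains to deal with $Z$. The next lemma says that it can be treated as independent of the other blocks.

**Lemma 7.** *Let $D$ assign a subset of $\Delta_d$ to each set of blocks, monotonically. Suppose that whp $|D(Y)|\le N$ for all $Y\subseteq\mathcal B$ with $|Y|\le JL^{d+2}+L$, where $\rho N\to0$. Then whp no block of $\mathcal B\setminus Z$ has an entry in $D(Z)$.*

*Proof.* Let $\omega\in\mathcal B\setminus Z$ have component $K$, and put $Z'=Z(\mathcal B\setminus\{\omega\})$. We claim that
$$Z\subseteq Z'\subseteq Z\cup K.$$
Deleting $\omega$ changes no component except $K$. Bad components capture only blocks of $Z$, so they stay bad and capture the same blocks. No other unchanged component becomes bad.

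The component $K$ is not bad. If $|K|\ge3$, its fragments capture nothing outside $K$. If $|K|=2$, the remaining block captures at most one block and is not bad. This proves the claim.

By Lemmas 4 and 5, whp every offending $\omega$ therefore has an entry in $D(Z')$, where $|D(Z')|\le N$. By (2), the expected number of such $\omega$ is at most $\rho N/(1-\pi)=o(1)$. ∎

**Theorem 1.** *Let $k\le(1-\varepsilon)k^*$, and suppose that $d$ is even or that $k=O(n^{3d/4})$. Then whp $p$ is a convex cover polynomial. It splits into $(1-o(1))k$ pieces, each the sum of at most $(\log n)^{O(1)}$ of the $g_i^2$.*

*Proof.* In both cases $J=O(k^4/M^3)=O(1)$. Apply Lemma 7, with $D(Y)$ the set of points captured by $Y$ and $N=(\log n)^{O(1)}$. Whp $Z$ captures no block, so it is exposed by the sum of the coordinates it does not use. The components outside $Z$ are exposed by Lemma 6. Restrict this partition to the blocks of $p$, and apply Lemmas 2, 4 and 5. ∎

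## 4 Split polynomial

We first extend splitting up to $k^*$ for large odd degrees. We then prove that nothing splits beyond $k^*$.

### 4.1 Below the threshold

**Theorem 2.** *Let $d\ge27$ be odd and $k\le(1-\varepsilon)k^*$. Then whp $p$ is split into $(1-o(1))k$ pieces. One piece is the sum of at most $n^{1+o(1)}$ of the $g_i^2$, and each of the others is the sum of $O(\log n)$ of them.*

*Proof.* Keep the notation of Section 3. Now $J=O(M\rho^4)=O(n)$ and $\rho=O(n^{-13/2})$.

Call $\alpha\in\Delta_d$ *crowded* if four distinct points supported in $\operatorname{supp}\alpha$ are entries of $\mathcal B$. The expected number of crowded points is $O(M\rho^4)$, so whp there are at most $nL$.

Let $Y\subseteq\mathcal B$. A lattice point of $\operatorname{conv}Y$ lies in the relative interior of a simplex whose vertices are entries of $Y$. If the simplex has four or more vertices, the point is crowded. Each simplex with fewer vertices contains $O(1)$ lattice points. So $\operatorname{conv}Y$ has $O(|Y|^3+nL)$ lattice points.

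Let $D(Y)$ consist of the points of $\Delta_d$ supported in $\operatorname{supp}(\alpha+\beta)$ for some lattice points $\alpha,\beta\in\operatorname{conv}Y$. Lemma 7 applies with $N=n^{6+o(1)}$, and shows that whp $Z$ is isolated. The components outside $Z$ are exposed by Lemma 6. We conclude by Lemmas 2, 4 and 5 as before. ∎

### 4.2 Above the threshold

A *binomial set of density $q$* contains each point of $\Delta_d$ independently with probability $q$. A fresh sample with parameter $\rho\le1$ can be used in either of two ways.

- (F1) Its first entries form a binomial set of density $\Theta(\rho)$.
- (F2) Given $X\subseteq\Delta_d$, the second entries of its blocks with first entry in $X$ form a binomial set of density $\Theta(\rho|X|/M)$.

A binomial set can always be thinned to a lower density.

**Lemma 8.** *Consider a bipartite graph with $E$ edges, left degrees $O(1/q)$ and right degrees at most $D$, where $qE/D\to\infty$. Select each right vertex independently with probability $q$. Then whp $\Omega(qE)$ left vertices have a selected neighbour.*

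*Proof.* The mean is the sum of $1-(1-q)^{\deg v}$ over the left vertices, which is $\Omega(qE)$. By the Efron–Stein inequality, the variance is at most the sum of $q(\deg v)^2$ over the right vertices. This is at most $qDE=o(q^2E^2)$, so Chebyshev's inequality applies. ∎

**Theorem 3.** *For every $d\ge4$, if $k\ge(1+\varepsilon)k^*$, then whp $p$ is not split. In particular, it is not a convex cover polynomial.*

*Proof.* Put $\theta=h/2\ge1$ and $h'=d-h$, and fix $z\in\Delta_{d-2h}$. Whp the first $\lceil(1+\varepsilon)k^*\rceil$ blocks contain seven independent samples. One has parameter $\rho_0=(1+\varepsilon/2)/\sqrt H$, and six have parameter $\varepsilon/(24\sqrt H)$. All these parameters are $\Theta(n^{-\theta})$.

The sets constructed below depend only on the samples used so far. What we deduce about them holds for every splitting of $p$.

*Step 1: a giant component.* Let $A$ be the set of $a\in\Delta_h$ such that the first sample has a block with entry $z+2a$ and with no other entry in $z+2\Delta_h$. Each $a$ belongs to $A$ independently, with probability $(1-o(1))\rho_0$.

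There are $O(n^h)$ pairs $a\neq b$ with $a+b\in2\Delta_h$, and $O(n^{2h})$ quadruples of distinct points with $a+b=c+f$. The expected number of these inside $A$ is $O(1)$. So whp there is $A'\subseteq A$ of size $(1+o(1))\rho_0H$ whose sums $a+b$, for $a\ne b$, are distinct and lie outside $2\Delta_h$.

Join $a,b\in A'$ if the first sample has a block with entry $z+a+b$ whose other entries avoid $z+2\Delta_h$ and $z+A'+A'$. These events involve disjoint sets of blocks that have not yet been examined. Each has the same probability $(1-o(1))\rho_0$. We obtain an Erdős–Rényi graph whose mean degree tends to $(1+\varepsilon/2)^2>1$. By [6], whp it has a component $\Gamma$ containing a positive fraction of its vertices, so $|\Gamma|=\Theta(n^\theta)$.

Suppose that $p$ is split. If $a$ and $b$ are joined, then $z+a+b$ lies in some $\sigma(T_i)$ by Lemma 1. By closedness, so do $z+2a$ and $z+2b$. Hence one set $C=\sigma(T_i)$ contains $z+2\Gamma$. Since $Q$ contains midpoints and $C$ is closed,
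$$z+a+b\in C\qquad\text{for all }a,b\in\Gamma.\tag{3}$$

Call $\gamma\in\Delta_d$ *forced* if $\gamma\in Q$ implies $\gamma\in C$. By closedness, $\gamma$ is forced whenever $\gamma+\delta\in C+C$ for some $\delta\in Q$. By Lemma 1, applying (F2) to a set of forced points produces a subset of $C$. We will show that every point is forced.

*Step 2: a random subset of $C$.* Write each $a\in\Delta_h$ as $a'+a''$, with parts of degrees $\lfloor\theta\rfloor$ and $\lceil\theta\rceil$. For $a,b,c,f\in\Gamma$, join the left vertex $\gamma$ to the right vertex $\delta$, where
$$\gamma=z+a'+b'+c''+f'',\qquad\delta=z+a''+b''+c'+f'.$$
Then $\gamma+\delta\in C+C$ by (3). Each edge arises from $O(1)$ quadruples, so there are $\Theta(n^{4\theta})$ edges.

By Chernoff's bound, whp every exponent of degree $j\le h$ lies coordinatewise below $O((1+n^{\theta-j})\log n)$ elements of $A$. So all degrees in the graph are $O(n^{2\theta-2\lfloor\theta\rfloor}\log^4n)=O(n^\theta)$. Lemma 8 and (F1) give $\Omega(n^{3\theta})$ forced points. Then (F2) gives a binomial set $R_1\subseteq C$ of density $\Theta(n^{-h'})$.

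*Step 3: a positive fraction is forced.* Let $R\subseteq Q$ be obtained from a new sample by (F1), and put
$$G=\{u\in\Delta_h:(z+u+\Gamma)\cap R\ne\emptyset\},\qquad G'=\{w\in\Delta_{h'}:(w+\Gamma)\cap R\ne\emptyset\}.$$
Lemma 8, with left degrees $|\Gamma|$ and $D=O(1)$, gives $|G|=\Theta(n^h)$ and $|G'|=\Theta(n^{h'})$.

For each $u\in G$ and each $w\in G'$, fix $a_u,b_w\in\Gamma$ with $z+u+a_u\in R$ and $w+b_w\in R$. We have
$$(u+w)+(z+a_u+b_w)=(z+u+a_u)+(w+b_w).\tag{4}$$
Call $u$ and $w$ *active* once $u+w$ is found in one of the sets $R_i\subseteq C$. By (3) and (4), the points $z+u+a_u$ and $w+b_w$ then lie in $C$. Reading (4) from right to left shows that the sum of any active $u$ and any active $w$ is forced.

Consider the graph that joins $u\in G$ to $u+w$ for all $w\in G'$, and the graph that joins $w\in G'$ to $u+w$ for all $u\in G$. Each has $\Theta(n^d)$ edges and bounded right degrees. Their left degrees are $O(n^{h'})$ and $O(n^h)$, respectively. Lemma 8 applied to $R_1$ gives $\Omega(n^h)$ active elements in each of $G$ and $G'$. Hence $\Omega(n^{2h})$ points are forced.

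Now (F2) gives a binomial set $R_2\subseteq C$ of density $\Omega(n^{-\theta-1})$. As $\theta+1\le h$, we may thin it to density $\Theta(n^{-h})$. Lemma 8, for the second graph, gives $\Omega(n^{h'})$ active elements in $G'$. Hence $\Omega(M)$ points are forced, and (F2) gives a binomial set $R_3\subseteq C$ of density $\Theta(n^{-\theta})$.

*Step 4: everything is forced.* By Chernoff's bound, whp every point of $\Delta_h\cup\Delta_{h'}$ lies below $\Omega(n^\theta)$ elements of $R_3$. Write any $\gamma\in\Delta_d$ as $u+w$, with $u\in\Delta_h$ and $w\in\Delta_{h'}$. Whenever $u+\tilde w$ and $w+\tilde u$ are in $R_3$, the point $\delta=\tilde u+\tilde w$ satisfies $\gamma+\delta\in C+C$.

This gives $\Omega(n^{2\theta})$ distinct points $\delta$. The last sample misses all of them with probability $\exp(-\Omega(n^\theta))$. So whp every $\gamma$ is forced, and $C=Q$. This contradicts Lemma 1, since $r\ge2$. ∎

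**Remark 1.** The proof uses only that the basis contains $B$ and the lattice midpoints of pairs from $B$. So Theorem 3 also holds if $Q$ is replaced by all lattice points of $\frac12N(p)$.

## 5 Relation between the two types

Dai and Xia showed by examples that a split polynomial need not be a convex cover polynomial. For even $d$, Theorems 1 and 3 make such examples rare in our model, outside the critical window. For $d\equiv3\pmod4$ the situation is different.

**Lemma 9.** *Let $W$ be a set of $w\to\infty$ coordinates, and let $R$ be a binomial set of density $q$, where $qw^{d-2}\to\infty$. Whp every linear form $\ell$ with $\ell\ge0$ on $R$ and $\sum_{x\in W}\ell(e_x)=0$ satisfies $\ell(e_x)=0$ for all $x\in W$.*

*Proof.* Let $x\in W$ and $Y\subseteq W$, with $|Y|\ge w/d$. Except with probability $\exp(-\Omega(qw^{d-1}))$, the set $R$ has an element $e_x+\beta$ with $\beta\in\Delta_{d-1}$ supported in $Y$. Whp this holds for all of the at most $w2^w$ pairs $(x,Y)$.

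If $\ell$ is a counterexample, scale it so that its minimum on the unit vectors of $W$ is $\ell(e_x)=-1$. Put $Y=\{y\in W:\ell(e_y)<1/(d-1)\}$. Then $0\ge-|Y|+(w-|Y|)/(d-1)$, so $|Y|\ge w/d$. The corresponding element of $R$ has $\ell(e_x+\beta)<0$, a contradiction. ∎

**Theorem 4.** *Let $d=4m+3$ with $m\ge1$, and let $k\ge n^{-1/30}k^*$. Then whp $p$ is not a convex cover polynomial. Consequently, if $d\ge27$ and $n^{-1/30}k^*\le k\le(1-\varepsilon)k^*$, then whp $p$ is split but is not a convex cover polynomial.*

*Proof.* Here $h=2m+1$. We use eight independent samples, each with parameter $\rho=n^{-1/30}/(10\sqrt H)=\Theta(n^{-m-8/15})$. Applying (F1) to the first three gives, whp, the following points of $B$:

- one point $\alpha_0=4a_0+3e_y$, with $a_0\in\Delta_m$;
- for this $y$, $\Omega(\rho n^{m+1})$ points $4a+e_y+2e_x$, with $a\in\Delta_m$ and $x$ varying;
- for every $x$, $\Omega(\rho n^h)$ points $2c+e_x$, with $c\in\Delta_h$.

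They give $\Omega(\rho^2n^{3m+2})$ distinct lattice points
$$\gamma=\tfrac14\alpha_0+\tfrac14(4a+e_y+2e_x)+\tfrac12(2c+e_x)=a_0+a+c+e_x+e_y .$$

Suppose that $p$ has a convex cover, and scale its faces by $\frac12$. A face that contains the midpoint of two entries contains both, so each block lies in one face. Let $F$ be the face of the cover that contains $\alpha_0$. Choose a linear form $\ell\ge0$ on $B$ whose zero set in $\operatorname{conv}B$ is $F$.

If one of the points $\gamma$ is in $B$, its face contains $\alpha_0$ and is therefore $F$. So (F2) gives a binomial set of mean size $\Omega(\rho^3n^{3m+2})=\Omega(n^{2/5})$ on which $\ell$ vanishes.

A binomial set of mean size $\Theta(N)$, with $N\to\infty$ and $N\le n$, whp contains $\Omega(N)$ 0/1-vectors with disjoint supports. Indeed, while at most half of the coordinates are used, a uniform point is a 0/1-vector avoiding them with probability at least $2^{-d}-o(1)$.

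Taking the union of such supports, we obtain a set $W$ of $w=\Theta(n^{2/5})$ coordinates with $\sum_{x\in W}\ell(e_x)=0$. We have $\rho w^{d-2}=\Theta(n^{3m/5-2/15})\to\infty$. By (F1) and Lemma 9, $\ell$ vanishes on every point supported in $W$.

Applying (F2) to these points gives a binomial set of mean size $\Omega(\rho w^d)=\Omega(n)$ on which $\ell$ vanishes. Repeating the last two paragraphs, we find that $\ell$ vanishes on every point supported in a set $W'$ of $\Theta(n)$ coordinates.

The last sample now gives, by (F2), a binomial set of density $\Theta(\rho)$ on which $\ell$ vanishes. Whp it contains, for every $x$, a point $e_x+\beta$ with $\beta$ supported in $W'$. Hence $\ell=0$ and $F=\operatorname{conv}B$, contradicting $r\ge2$. The second claim follows from Theorem 2. ∎

## 6 Size of the SDP

For even $d$, the threshold marks a jump in the size of the SDP.

**Corollary 1.** *Let $d\ge4$ be even. If $k\le(1-\varepsilon)k^*$, then whp the SOS problem for $p$ splits into at most $k$ problems whose Gram matrices have order $(\log n)^{O(1)}$. If $k\ge(1+\varepsilon)k^*$, then whp pruning and splitting leave a single Gram matrix of order $\Omega(n^{3d/4})$.*

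*Proof.* Each piece in Theorem 1 has degree $2d$ and involves $(\log n)^{O(1)}$ variables. In the second case there is no splitting by Theorem 3, and whp $|Q|\ge|B|=\Omega(k^*)$. ∎

**Remark 2.** Some cases are not settled here. For odd $5\le d\le25$, Theorems 1 and 3 only place the transition for splitting between the orders $n^{3d/4}$ and $n^{(3d+1)/4}$. The exact threshold for convex covers in odd degree is not determined, and degrees $d\le3$ are not treated. Theorem 3 concerns the criteria of [4], and does not exclude that the reductions of [11, 14, 15] remain useful beyond $k^*$.
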